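# Bounded Underapproximation of Procedure Summaries Is Complete for Positive First-Order Properties of Monotone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The summaries of a recursive integer program can be underapproximated by bounding the index of derivations and accelerating loops. We prove a completeness theorem for this approach on *monotone* programs, where a clause remains valid when the same admissible vector is added to its head and to one of its recursive calls. This class contains pushdown and branching vector addition systems, as well as recursive programs with local counters. Consider a first-order sentence, with any quantifier alternation, built from Presburger arithmetic and positive occurrences of the summaries. If it is true, then it is already true of an underapproximation that has bounded index, follows a bounded language, and is computable in Presburger arithmetic. In particular, such an underapproximation reaches a summary of a monotone program exactly when that summary is Presburger definable. This extends the flattability theorems of Leroux and of Guttenberg to recursion.

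## 1 Introduction

An analysis that explores only some executions of a program reports only real behaviors. Its weakness is that it may run forever without finding the behaviors that matter. A single execution is always found eventually. Many specifications, however, concern infinitely many executions: every input has a terminating run, or every request can be served once the budget is large enough. For these, it is not clear that any finite stage of the exploration suffices.

The *summary* of a procedure relates its inputs to its outputs. Ganty, Iosif and Konečný [10] underapproximate summaries by keeping the derivations of the program's grammar that have bounded *index*, and by analyzing these with loop acceleration. Their completeness result requires all control paths to lie in a bounded language $w_1^*\cdots w_n^*$. Yet their experiments also recover exact summaries of programs with unbounded control flow. Acceleration produces Presburger formulae, so the best one can hope for is that the approach succeeds whenever the summary is Presburger definable.

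We prove this for monotone programs (Definition 1), with no restriction on control flow. We also prove a stronger statement that applies when the summaries are not Presburger definable. There are three contributions.

First, every true *positive* first-order sentence about the summaries of a monotone program is true of a *flat* underapproximation (Theorem 1). A flat underapproximation is obtained by finitely many clause applications and loop accelerations. It has bounded index and lies in a bounded language.

Second, we identify a property of approximated sets of integer vectors, called tameness, that is preserved by universal quantification (Theorem 2). This is the main step of the proof, and it does not refer to programs.

Third, we derive consequences for summary computation. On monotone programs, accelerated iteration terminates if and only if all summaries are Presburger definable, and true positive sentences have Presburger definable Skolem functions. For pushdown and branching vector addition systems, one can decide whether a Presburger set is included in, or equal to, a summary.

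**Motivating Example.** A procedure with a budget $x\ge 0$ either returns $1$, or calls itself twice with smaller budgets and returns the sum of the results:

$$
\begin{aligned}
\mathit{Exp}(x,y)&\leftarrow y=1,\\
\mathit{Exp}(x,y)&\leftarrow \mathit{Exp}(x_1,y_1),\ \mathit{Exp}(x_2,y_2),\ x>x_1,\ x>x_2,\ y=y_1+y_2 .
\end{aligned}
$$

Its summary is $1\le y\le 2^x$. The result $2^x$ requires the complete binary call tree, which has index $x+1$. So the index-bounded underapproximations never stabilize. Now consider the true sentence

$$
\forall a\ \exists t\ \forall x\ \forall y.\ \ (x\ge t\ \wedge\ 1\le y\le 100x+a)\ \rightarrow\ \mathit{Exp}(x,y).
$$

It can be established using only call trees that consist of one long branch with small trees attached. These give all results $1\le y\le 101x$ for large $x$, and they yield a threshold $t$ that is linear in $a$. Theorem 1 says that a certificate of this kind exists for every true positive sentence and every monotone program.

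**Related Work.** Index-bounded semantics comes from Newtonian program analysis [7]. It was applied to integer programs in [10], to octagonal programs along bounded expressions in [9], and to Horn clauses in [16]. The class in the completeness result of [10] is incomparable with ours: it restricts control flow, but allows some non-monotone statements.

Without recursion, the completeness of acceleration is known as *flattability* [3]. Leroux [17] proved that vector addition systems (VAS) with Presburger reachability sets are flattable. Guttenberg [12] extended this to VAS with nested zero tests. These are the closest results to ours. They correspond to sentences $\forall\mathbf x.\ \psi(\mathbf x)\rightarrow X(\mathbf x)$ with $\psi$ Presburger, and they rest on the geometry of almost semilinear sets (see also [14]). Our proof does not use them, and it does not require the cones of pumpable vectors to be definable.

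Bizière, Leroux and Sutre [4] proved that every branching VAS reaches all its configurations with bounded Strahler number, hence with bounded index. They also showed that its reachability set is a section of a VAS, and is computable when semilinear. The example above shows that such a collapse of the index fails for monotone programs. Reachability was recently shown decidable for pushdown VAS [13] and for branching VAS [5]. We use these two results only in Corollary 4. The first-order logics of [6] quantify over reachable configurations, so their universal quantifiers use reachability negatively.

Well-quasi-orders on runs go back to Jančar [15]. Their amalgamation property was developed for VAS [19], for grammar-controlled and branching VAS [18, 4], for nested zero tests [12], and abstractly [2]. Section 5.2 adapts these constructions, adding a gap condition in the style of Friedman [24]. Our notion of covering is inspired by the linearizations in [17, 14]. Better-quasi-orders have been used in verification to handle disjunctions of constraints [1]. We use them to handle quantifier alternation.

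**Paper organization.** Section 2 fixes notation. Section 3 defines monotone programs, and Section 4 their flat underapproximations. Section 5 proves completeness. Section 6 gives consequences and limits, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Grammars

A context-free grammar $\langle\Xi,\Sigma,\Delta\rangle$ has nonterminals $\Xi$, terminals $\Sigma$ and productions $\Delta$. The *index* of a derivation tree is the least $k$ such that the tree has a derivation with at most $k$ nonterminal occurrences in every sentential form. A language is *bounded* if it is included in $w_1^*\cdots w_n^*$ for some words $w_i$. Bounded languages are closed under finite union and concatenation.

### 2.2 Integer Relations and Monoids

A *monoid* is a subset of $\mathbb Z^d$ that contains $0$ and is closed under addition. For a monoid $N$, we write $\langle N\rangle=N-N$ for the group it generates and $\operatorname{span}N$ for its linear span in $\mathbb Q^d$. We write $x\le_N y$ when $y-x\in N$.

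For a set $F$ of vectors, $\mathbb NF$ is the monoid it generates and $\operatorname{cone}F$ is the set of its nonnegative rational combinations. If $F$ is finite, $\sum F$ is the sum of its elements. The Presburger definable sets are the finite unions of *linear sets* $b+\mathbb NH$ with $H$ finite [11]. Throughout, $\pi$ deletes the last coordinate of a vector.

### 2.3 Better-Quasi-Orders

A quasi-order is a *wqo* if every infinite sequence has terms $q_i\le q_j$ with $i<j$. In a wqo, every infinite sequence has an infinite increasing subsequence. Moreover, every subset has a finite *basis*, that is, a finite subset with the same upward closure.

For an infinite $\Omega\subseteq\mathbb N$, let $[\Omega]^\omega$ be the space of its infinite subsets. For $s\in[\Omega]^\omega$, put $s^-=s\setminus\{\min s\}$. An *array* is a Borel map $g$ from some $[\Omega]^\omega$ to a quasi-order with the discrete topology. It is *bad* if $g(s)\not\le g(s^-)$ for all $s$. A quasi-order without bad arrays is a *bqo*. We use four classical facts [21, 8, 23].

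- **(B1)** Every bqo is a wqo. Finite quasi-orders and $(\mathbb N,\le)$ are bqos. Subsets, finite unions, finite products and monotone images of bqos are bqos.
- **(B2)** The subsets of a bqo form a bqo, where $A\le B$ means that each element of $A$ is below some element of $B$.
- **(B3)** A Borel map from $[\Omega]^\omega$ to a finite set is constant on $[\Omega']^\omega$ for some infinite $\Omega'\subseteq\Omega$.
- **(B4)** Let $\le'$ be a well-founded partial order contained in $\le$. For every bad array $g$, there is a bad array $h$ on a subdomain, with $h(s)\le' g(s)$ everywhere, that is *minimal*: no bad array $h'$ on a subdomain of $h$ has $h'(s)<'h(s)$ everywhere.

The analogue of (B2) fails for wqos [22], which is why we need bqos. A *bqo family* is a set of monoids in $\mathbb Z^d$ that is a bqo under inclusion.

**Lemma 1.** *Let $\mathcal M$ be a bqo family.*

1. *The intersections of nonempty subfamilies of $\mathcal M$ form a bqo family $\mathcal M^\cap$. The intersection of a subfamily equals that of finitely many of its members.*
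2. *The unions of directed subfamilies of $\mathcal M$ form a bqo family.*
3. *The members of $\mathcal M$ generate finitely many groups, and hence have finitely many spans.*

*Proof.* (1) The intersection of a subfamily depends only on its upward closure, so a finite basis suffices. The intersection is a monotone function of the complement of this upward closure. These complements are downward closed, so by (B2) they form a bqo under inclusion.

(2) This follows from (B2), since union is monotone.

(3) Otherwise, take a sequence of members that generate distinct groups, and extract an increasing subsequence. This gives an infinite strictly increasing chain of subgroups of $\mathbb Z^d$, which is impossible. ∎

### 2.4 Ultrafilters

A monoid $N$ *orders* an ultrafilter $U$ on $\mathbb Z^d$ if $\le_N$ is a wqo on some member of $U$. We use the following facts.

- **(U1)** If $N$ and $N'$ order $U$, then so does $N\cap N'$. To see this, extract increasing subsequences twice.
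- **(U2)** If $N$ orders $U$, then exactly one coset of $\langle N\rangle$ belongs to $U$. We denote it by $\Gamma(U,N)$. Indeed, points in different cosets are incomparable, so a set on which $\le_N$ is a wqo meets finitely many cosets.
- **(U3)** If $N$ orders $U$, then $N$ orders every translate of $U$, and $\pi N$ orders the image ultrafilter $\pi U$.
- **(U4)** If every ultrafilter containing a set $A$ contains a member of a collection $\mathcal E$, then finitely many members of $\mathcal E$ cover $A$. This is compactness.

We say that $U$ *contains a translate* of a subspace $V\subseteq\mathbb Q^d$ if $(c+V)\cap\mathbb Z^d\in U$ for some $c$.

## 3 Monotone Recursive Programs

### 3.1 Syntax and Semantics

A *domain* is a product of copies of $\{0\}$, $\mathbb N$ and $\mathbb Z$. A *program* is a grammar with two additions. Each nonterminal $X$ has a domain $D_X$. Each production $p\colon X\to w_0Y_1w_1\cdots Y_mw_m$, with $w_j\in\Sigma^*$, has a Presburger definable *constraint*

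$$\varphi_p\subseteq D_X\times D_{Y_1}\times\dots\times D_{Y_m}.$$

We write productions as Horn clauses, leaving terminals and domain conditions implicit.

A *run* is a derivation tree in which each nonterminal node carries a value. At a node that uses $p$, the *tuple* $(a,a_1,\dots,a_m)$ formed by its value and those of its children must lie in $\varphi_p$. The value at the root of a run $\sigma$ is $\operatorname{val}\sigma$. The *summary* $[\![X]\!]$ is the set of values of the runs with root $X$.

The integer programs of [10] have this form. There, nonterminals are control states, and a value is a pair consisting of a current and a final valuation.

Two nonterminals are *mutually recursive* if they are equal, or if each occurs in a sentential form derived from the other.

**Definition 1.** A program is *monotone* if both of the following hold.

1. The domains of mutually recursive nonterminals have the same dimension and are comparable under inclusion.
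2. Let $p$ be a production as above, let $Y_j$ be mutually recursive with $X$, and let $v\in D_X\cap D_{Y_j}$. Then $\varphi_p+v^{[j]}\subseteq\varphi_p$, where $v^{[j]}$ has $v$ in the positions of $X$ and $Y_j$, and $0$ elsewhere.

Productions without recursive calls may have arbitrary Presburger constraints.

**Example 1.** The program $\mathit{Exp}$ is monotone with domain $\mathbb N^2$. The doubling procedure of [10], written as $P(x,z)\leftarrow x=z=0$ and $P(x,z)\leftarrow P(x-1,z-2)$, is monotone with domain $\mathbb N\times\mathbb Z$. A branching VAS is a monotone program with domain $\mathbb N^d$ and clauses $X(x)\leftarrow X(y_1),\dots,X(y_m),\ x=a+\sum_jy_j$. ■

### 3.2 Programs with Counters

Fix $I,O\subseteq\{1,\dots,d\}$, and let $\mathbb N^I$ be the set of vectors of $\mathbb N^d$ that vanish outside $I$. A *counter program* has finitely many procedures, each with finite control and a vector in $\mathbb N^d$.

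An internal transition adds a constant $a\in\mathbb Z^d$, provided the result is nonnegative. A call splits the current vector as $f+u$, with $f\in\mathbb N^d$ and $u\in\mathbb N^I$. The callee starts from $u$ and must finish with some $r\in\mathbb N^O$. The caller then resumes with $f+r$.

Thus the counters in $I$ are parameters, those in $O$ are results, and the others are local. The case $I=O=\{1,\dots,d\}$ gives the *pushdown VAS*.

**Proposition 1.** *The summaries of a counter program are summaries of a monotone program whose derivation trees represent its interprocedurally valid paths.*

*Proof.* Take a nonterminal $Q$ with domain $\mathbb N^d\times\mathbb N^d$ for each control state. Take a nonterminal $P$ with domain $\mathbb N^I\times\mathbb N^O$ for each procedure. Final states, internal transitions, procedure entries and calls give, respectively,

$$
\begin{aligned}
Q(x,x')&\leftarrow x'=x,\\
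Q(x,x')&\leftarrow Q'(x+a,x'),\\
P(u,r)&\leftarrow Q^{\mathit{init}}(u,r),\\
Q(x,x')&\leftarrow P(u,r),\ Q'(y,y'),\ \exists f,g\in\mathbb N^d.\ x=f+u\ \wedge\ f+r=y+g\ \wedge\ x'=y'+g .
\end{aligned}
$$

With $g=0$ this is the intended semantics. By induction, the possible values of a fixed derivation tree with root $Q'$ are closed under adding $(g,g)$. So allowing other values of $g$ changes nothing.

Monotonicity is immediate except for the last clause. To add $(v,v')$ to the head and to $P$, add $v'$ to $g$. To add it to the head and to $Q'$, add $v$ to $f$. ∎

Non-recursive VAS with nested zero tests are monotone programs too. Let $Q(x_0,x)$ mean that state $q$ with vector $x$ is reachable from $x_0$. A test of the first $i$ counters copies this value through a nonterminal with domain $\mathbb N^d\times\{0\}^i\times\mathbb N^{d-i}$. These domains form a chain.

## 4 Flat Underapproximations of the Semantics

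Fix a monotone program. A *context* is defined like a run, except that one leaf is a *hole*, which carries a nonterminal and a value in its domain. The path from the root to the hole is the *spine*.

A *loop at $X$ from $a$ to $a'$* is a context such that:

- its hole carries $X$ with value $a$;
- its root carries $X$ with value $a'$;
- every nonterminal $Z$ on its spine has $D_Z\supseteq D_X$.

A hole alone is a *trivial* loop. The nonterminals on the spine of a loop are mutually recursive. So, by Definition 1, adding $w\in D_X$ to every value on the spine gives another loop. We therefore associate with a loop $\lambda$ the guarded translation

$$\rho_\lambda=\{(a+w,\ a'+w)\mid w\in D_X\}.$$

**Definition 2.** *Schemes* and their semantics are defined inductively.

- If $p$ is a production of $X$ and $S_j$ is a scheme for $Y_j$, then $p(S_1,\dots,S_m)$ is a scheme for $X$. It denotes $\{a\mid (a,a_1,\dots,a_m)\in\varphi_p\text{ for some }a_j\in[\![S_j]\!]\}$.
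- If $S$ is a scheme for $X$ and $\lambda$ is a loop at $X$, then $\lambda^*(S)$ is a scheme for $X$. It denotes the image of $[\![S]\!]$ under the reflexive transitive closure of $\rho_\lambda$.

The $k$-th *flat underapproximation* $[\![X]\!]_k$ is the union of the sets $[\![S]\!]$, over the finitely many schemes $S$ for $X$ whose description has length at most $k$.

**Lemma 2.** *The sets $[\![X]\!]_k$ increase with $k$, are effectively Presburger definable, and have union $[\![X]\!]$. For each $k$, there are a number $\kappa$ and a bounded language such that every element of $[\![X]\!]_k$ is the value of a run of index at most $\kappa$ whose word lies in that language.*

*Proof.* Domains are convex. So for $n\ge1$, we have $(y,y')\in\rho_\lambda^n$ if and only if $y'=y+n(a'-a)$, $y-a\in D_X$ and $y'-a'\in D_X$. This gives effective definability. The value of any run is captured by a scheme without loops.

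The remaining claims follow by induction on schemes. The case of a production is immediate. An element of $[\![\lambda^*(S)]\!]$ is the value of a run that consists of $n$ shifted copies of $\lambda$ above a run $\sigma$ for $S$. Its word is $u^nwv^n$, where $u,v$ depend only on $\lambda$, and $w$ is the word of $\sigma$. Derive each copy of $\lambda$ completely, except for its hole, before starting the next copy. The index is then at most the maximum of the size of $\lambda$ and the index of $\sigma$. ∎

A *positive formula* is built from Presburger formulae and atoms $X(t_1,\dots,t_d)$, where the $t_i$ are linear terms, using $\wedge$, $\vee$, $\exists$ and $\forall$. Variables range over $\mathbb Z$. Negation is allowed only inside the Presburger subformulae.

We write $[\![\Phi]\!]$ for the set defined by $\Phi$ when each $X$ denotes $[\![X]\!]$. We write $[\![\Phi]\!]_k$ when each $X$ denotes $[\![X]\!]_k$. By positivity,

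$$[\![\Phi]\!]_k\subseteq[\![\Phi]\!]_{k+1}\subseteq[\![\Phi]\!].$$

## 5 Completeness of Flat Underapproximations for Monotone Programs

**Theorem 1.** *A positive sentence holds for the summaries of a monotone program if and only if, for some $k$, it holds for their $k$-th flat underapproximations.*

The proof is by induction on formulae. Section 5.1 defines the induction hypothesis, tameness. Section 5.2 establishes it for summaries. Section 5.3 shows that the connectives and quantifiers preserve it, and Section 5.4 concludes.

### 5.1 Tame Approximations

An *approximation* $\mathbf A$ consists of a set $A\subseteq\mathbb Z^d$ and an increasing sequence of subsets $A_k\subseteq A$.

**Definition 3.** Let $N$ be a monoid and let $\Gamma$ be a coset of $\langle N\rangle$. We say that $\mathbf A$ *covers* $(\Gamma,N)$ if, for every finite $F\subseteq N$, there are $b\in\Gamma$ and $k$ with $b+\mathbb NF\subseteq A_k$.

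The approximation $\mathbf A$ is *tame* if every subspace $V\subseteq\mathbb Q^d$ has a bqo family $\mathcal M_V$ of monoids contained in $V$, with the following property. Every ultrafilter $U$ that contains $A$ and a translate of $V$ is ordered by some $N\in\mathcal M_V$ such that $\mathbf A$ covers $(\Gamma(U,N),N)$.

Thus $N$ must be large enough to compare the points of $A$, and small enough that each finite part of it can be iterated inside one $A_k$.

**Example 2** (contd. from Ex. 1). For $\mathit{Exp}$ and $V=\mathbb Q^2$, the single monoid $N=\{(0,0)\}\cup\{(x,y)\mid x\ge1,\ y\ge0\}$ suffices. It is not finitely generated, and no translate of it lies in the summary. However, each finite subset has bounded slope, and can be iterated once the budget is large enough. ■

It is convenient to restate covering in terms of sequences. A sequence $(y_k)$ of rational vectors is *$N$-deep* if it lies in a translate of $\operatorname{span}N$ and has a finite *witness* $G\subseteq N$ in the following sense:

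> $\psi(y_k)\to+\infty$ for every linear form $\psi$ that is nonnegative on $G$ and not identically zero on $N$.

A witness can be enlarged within $N$. Depth is preserved by taking subsequences, and by bounded perturbations within the translate. An $N$-deep sequence is also $N'$-deep whenever $N\subseteq N'$ and the two monoids have the same span.

**Lemma 3.** *$\mathbf A$ covers $(\Gamma,N)$ if and only if every $N$-deep sequence $(y_k)$ in $\Gamma$ has $y_k\in A_k$ for all large $k$.*

*Proof.* "⇒" Enlarge the witness $G$ so that it generates the group $\langle N\rangle$. Take $b\in\Gamma$ and $k_0$ with $b+\mathbb NG\subseteq A_{k_0}$.

By rounding coefficients down, each point of $\operatorname{cone}G\cap\langle N\rangle$ is an element of $\mathbb NG$ plus one of finitely many remainders in $\langle N\rangle$. Each remainder is an integer combination of $G$. So a large multiple $c$ of $\sum G$ satisfies $c+(\operatorname{cone}G\cap\langle N\rangle)\subseteq\mathbb NG$.

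Within $\operatorname{span}N$, the set $\operatorname{cone}G$ is defined by finitely many inequalities $\psi\ge0$ with $\psi\neq0$. By depth, $y_k-b-c$ satisfies all of them for large $k$. Hence $y_k\in A_{k_0}$ for large $k$.

"⇐" Suppose covering fails for $F$. Enlarge $F$ so that it spans $\operatorname{span}N$, and fix $e\in\Gamma$. For each $k$, choose $y_k\in e+k\sum F+\mathbb NF$ outside $A_k$. This sequence is $N$-deep with witness $F$. ∎

Since the $A_k$ increase, the lemma also applies to sequences indexed by an infinite subset of $\mathbb N$. The next lemma lets us ignore monoids of lower dimension.

**Lemma 4.** *Suppose every subspace $V$ has a bqo family $\mathcal N_V$ of monoids contained in $V$, with the following property. Every ultrafilter $U$ containing $A$ and a translate of $V$ is ordered by some $N\in\mathcal N_V$ such that either $\operatorname{span}N\ne V$, or $\mathbf A$ covers $(\Gamma(U,N),N)$. Then $\mathbf A$ is tame.*

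*Proof.* We define $\mathcal M_V$ by induction on $\dim V$. By Lemma 1(3), finitely many proper subspaces $V'$ of $V$ are spans of members of $\mathcal N_V$. Let $\mathcal M_V$ be the union of $\mathcal N_V$ and the corresponding families $\mathcal M_{V'}$. If $N$ orders $U$ and spans such a $V'$, then $U$ contains a translate of $V'$ by (U2). In that case $\mathcal M_{V'}$ supplies the required monoid. ∎

### 5.2 Summaries Are Tame

Write each constraint $\varphi_p$ as a finite union of linear sets $b+\mathbb NH$, called its *cases*. Domains are finitely generated monoids. So by monotonicity we can enlarge each $H$ until $\mathbb NH$ contains all the vectors $v^{[j]}$ of Definition 1. If $p$ has head $X$ and $(v_0,\dots,v_m)\in\mathbb NH$, then $v_0\in D_X$, because $D_X$ contains an infinite progression with difference $v_0$.

The case of a node in a run is the first case of its production that contains its tuple. Cases of different productions are regarded as different.

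Number the nonterminals $1,\dots,n$ so that $X\le Y$ implies $D_X\subseteq D_Y$ whenever $X$ and $Y$ are mutually recursive. A subrun of $\tau$ is *$i$-accessible* if all proper ancestors of its root in $\tau$ carry nonterminals $\ge i$. This relation is reflexive and transitive.

We write $\sigma_j$ for the $j$-th immediate subrun of $\sigma$. We define two relations by induction on $\sigma$. They relate only runs with the same root nonterminal $X$.

- $\sigma\sqsubseteq\tau$ if $\tau$ has an $X$-accessible subrun $\tau'$ with root $X$ such that:
  1. the roots of $\sigma$ and $\tau'$ have the same case $b+\mathbb NH$;
  2. the root tuple of $\tau'$ minus that of $\sigma$ lies in $\mathbb NH$;
  3. $\sigma_j\preceq\tau'_j$ for all $j$.
- $\sigma\preceq\tau$ if $\sigma\sqsubseteq\tau$ and $\operatorname{val}\tau-\operatorname{val}\sigma\in D_X$.

By the choice of numbering, the part of $\tau$ above $\tau'$ is a loop.

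**Lemma 5.** *The relation $\preceq$ is a bqo on runs.*

*Proof.* Reflexivity is clear. For transitivity, we first make an observation. If $\tau\sqsubseteq\upsilon$ and $\tau'$ is $i$-accessible in $\tau$, then $\tau'\sqsubseteq\upsilon'$ for some $i$-accessible subrun $\upsilon'$ of $\upsilon$. This follows by induction on the depth of $\tau'$, because a node with nonterminal $Z\ge i$ is matched below a path of nonterminals $\ge Z$.

Now let $\sigma\sqsubseteq\tau\sqsubseteq\upsilon$. Apply the observation, with $i=X$, to the subrun $\tau'$ that witnesses $\sigma\sqsubseteq\tau$. By induction on $\sigma$, the subrun that witnesses $\tau'\sqsubseteq\upsilon'$ also witnesses $\sigma\sqsubseteq\upsilon$. So both relations are transitive.

The orders $(D_X,\le_{D_X})$ and $(b+\mathbb NH,\le_{\mathbb NH})$ are monotone images of powers of $\mathbb N$, hence bqos. It therefore suffices to show that $\sqsubseteq$ is a bqo. We prove the following statement for $i=n+1,n,\dots,1$, where badness refers to $\sqsubseteq$.

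> $(C_i)$ For every bad array $g$, there is a bad array $h$ on a subdomain such that each $h(s)$ is an $i$-accessible subrun of $g(s)$ with root $<i$.

For $(C_{n+1})$, take $h=g$. Statement $(C_1)$ says that no bad array exists.

Assume $(C_{i+1})$, and apply it to $g$ to obtain $g_1$. By (B3), we may assume that all runs $g_1(s)$ have the same root. If this root is $<i$, we are done. So suppose it is $i$.

Put $\tau'\le'\tau$ if both runs have the same root $X$ and $\tau'$ is $X$-accessible in $\tau$. This is a well-founded partial order contained in $\sqsubseteq$. Let $g_2$ be a minimal bad array below $g_1$, given by (B4).

Using (B3), restrict $g_2$ so that its root case is constant. Restrict it further so that each of the following comparisons between $g_2(s)$ and $g_2(s^-)$ has a constant outcome:

- the comparison of the root tuples;
- for each $j$, the comparison of the values of the $j$-th immediate subruns;
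- for each $j$, the comparison of those subruns under $\sqsubseteq$.

Comparisons of the first two kinds succeed, because they take place in bqos. Since $g_2$ is bad, the array $s\mapsto g_2(s)_j$ is bad for some $j$.

Apply $(C_{i+1})$ to this array, and make the root constant by (B3). We obtain a bad array $h$ in which each $h(s)$ is a proper $i$-accessible subrun of $g_2(s)$ with root $\le i$. Root $i$ would contradict the minimality of $g_2$. So the root is $<i$, and $(C_i)$ follows by transitivity of accessibility. ∎

We next define *pumps*, by induction on runs. Let $\sigma$ have root $X$, value $a$ and root case $b+\mathbb NH$.

- A vector $v_0$ is a *direct pump* of $\sigma$ if $(v_0,v_1,\dots,v_m)\in\mathbb NH$ for some pumps $v_j$ of the $\sigma_j$.
- A vector $v\in D_X$ is a *pump* of $\sigma$ if there is a loop at $X$ from $a+v_0$ to $a+v$, for some direct pump $v_0$ of $\sigma$.

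Direct pumps are pumps, by using a trivial loop, and $0$ is always a direct pump. Let $\Pi_\sigma$ be the monoid generated by the pumps of $\sigma$.

**Lemma 6.**

1. *If $\sigma\preceq\tau$, then $\operatorname{val}\tau-\operatorname{val}\sigma$ is a pump of $\sigma$.*
2. *If $\sigma\preceq\tau$, then every pump of $\sigma$ is a pump of $\tau$.*
3. *For every finite $F\subseteq\Pi_\sigma$, some scheme $S$ for the root of $\sigma$ satisfies $\operatorname{val}\sigma+\mathbb NF\subseteq[\![S]\!]$.*

*Proof.* Each part is by induction on $\sigma$. Let $a=\operatorname{val}\sigma$. In the first two parts, let $\tau'$ be the subrun that witnesses $\sigma\sqsubseteq\tau$.

(1) By induction, the difference of the root tuples shows that $\operatorname{val}\tau'-a$ is a direct pump of $\sigma$. The part of $\tau$ above $\tau'$ is the required loop.

(2) Let $v$ be a pump of $\sigma$, with direct pump $v_0$ and loop $\lambda$. By induction, $v_0$ is a direct pump of $\tau'$. Move up the path from $\tau'$ to the root of $\tau$. At each node, the vector $v_0^{[j]}$ for the appropriate child $j$ shows that $v_0$ is again a direct pump. Finally, shifting $\lambda$ by $\operatorname{val}\tau-a\in D_X$ gives a loop from $\operatorname{val}\tau+v_0$ to $\operatorname{val}\tau+v$.

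(3) We may assume that $F$ consists of pumps $v^1,\dots,v^q$. Let $(v_0^i,\dots,v_m^i)$ and $\lambda_i$ be the tuple and the loop for $v^i$. By induction, there are schemes $S_j$ containing $\operatorname{val}\sigma_j+\sum_in_iv_j^i$ for all $n_1,\dots,n_q\in\mathbb N$. Then $S_0=p(S_1,\dots,S_m)$ contains every vector $a+\sum_in_iv_0^i$.

One step of $\rho_{\lambda_i}$ replaces one summand $v_0^i$ by $v^i$. This step is enabled because all the other summands added to $a$ lie in $D_X$. So $S=\lambda_q^*(\cdots\lambda_1^*(S_0)\cdots)$ is as required. ∎

**Proposition 2.** *For every nonterminal $X$ of a monotone program, the approximation of $[\![X]\!]$ by the sets $[\![X]\!]_k$ is tame.*

*Proof.* By Lemmas 5 and 6(2), the monoids $\Pi_\sigma$ of the runs with root $X$ form a bqo family. Let $\mathcal M_V$ consist of their directed unions, intersected with $V$. This is a bqo family by Lemma 1(2).

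Let $U$ contain $[\![X]\!]$ and a translate $W$ of $V$. For each $x\in[\![X]\!]$, choose a run $\sigma_x$ with value $x$. Put

$$J=\bigl\{\sigma\ \big|\ \{x\mid\sigma\preceq\sigma_x\}\in U\bigr\},\qquad E=\{x\in[\![X]\!]\cap W\mid\sigma_x\in J\}.$$

The set of runs outside $J$ has a finite basis. Hence $\{x\mid\sigma_x\notin J\}$ lies in a finite union of sets that are not in $U$, and so $E\in U$. It follows that $J$ is directed: any two of its members lie below $\sigma_x$ for some $x\in E$.

Let $N=V\cap\bigcup_{\sigma\in J}\Pi_\sigma$, a member of $\mathcal M_V$. If $x,y\in E$ and $\sigma_x\preceq\sigma_y$, then $y-x\in N$ by Lemma 6(1). So $N$ orders $U$.

A finite set $F\subseteq N$ lies in $\Pi_\sigma$ for a single $\sigma\in J$. Choose $x\in\Gamma(U,N)$ with $\sigma\preceq\sigma_x$. By Lemma 6(2) and (3), $x+\mathbb NF\subseteq[\![X]\!]_k$ for some $k$. ∎

### 5.3 Positive Operations Preserve Tameness

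Operations on approximations are applied to the set $A$ and to each $A_k$ separately.

**Proposition 3.** *Tame approximations are closed under binary union, binary intersection and projection.*

*Proof.* An ultrafilter that contains $A\cup B$ contains $A$ or $B$. So for a union, take the union of the two families.

For an intersection, apply Lemma 4 to the monoids $N\cap N'$, where $N$ and $N'$ come from the two families. Given $U$, take $N$ and $N'$ as provided by tameness. Then $N\cap N'$ orders $U$. If it spans $V$, every $(N\cap N')$-deep sequence in $\Gamma(U,N\cap N')$ is both $N$-deep and $N'$-deep, and it lies in both cosets. Lemma 3 then gives covering.

For $A=\pi B$, take the projections of the monoids in the family of $\mathbf B$ for $V\times\mathbb Q$. Given $U$, choose a point $(x,z(x))\in B$ for each $x\in A$, and let $U'$ be the image of $U$ under this map. Let $N$ be the monoid provided for $U'$. Then $\pi N$ orders $U$, with coset $\pi\Gamma(U',N)$. Finite subsets of $\pi N$ lift to $N$, so covering passes to the projection. ∎

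It remains to treat the universal quantifier. Suppose the whole line $\{x\}\times\mathbb Z$ lies in $B$. It is then covered by finitely many pieces of $B$. We move $x$ only in directions along which the meeting points of these pieces can move within both pieces, so that no gap opens between them. Where two pieces merely touch along a hyperplane, we must also check infinitely many parallel hyperplanes. Lemma 1(1) reduces these to finitely many.

**Theorem 2.** *Let $\mathbf B$ be a tame approximation in $\mathbb Z^{d+1}$. Then the approximation $\mathbf A$ given by*

$$A=\{x\mid\{x\}\times\mathbb Z\subseteq B\},\qquad A_k=\{x\mid\{x\}\times\mathbb Z\subseteq B_k\}$$

*is tame.*

*Proof.* We verify the hypothesis of Lemma 4. Fix $V$ and put $\widehat V=V\times\mathbb Q$. We write $\mathcal M_H$ for the family of $\mathbf B$ for a subspace $H$.

A monoid contained in $\widehat V$ is *wide* if it spans $\widehat V$. It is *thin* if $\pi$ maps its span bijectively onto $V$. If its projection spans $V$, then it is either wide or thin.

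**Step 1: the family.** Let $\mathcal F_1=(\mathcal M_{\widehat V})^\cap$. By Lemma 1(3), its members have finitely many spans $H$. Also by Lemma 1(3), there is $M\ge1$ such that

$$M(\widehat V\cap\mathbb Z^{d+1})\subseteq\langle P\rangle\quad\text{for every wide }P\in\mathcal F_1.\tag{1}$$

Put $L=M(V\cap\mathbb Z^d)$. With $H$ ranging over those finitely many spans, define

$$\mathcal F_2=\Bigl(\mathcal F_1\cup\bigcup_H\mathcal M_H\Bigr)^\cap,\qquad \mathcal N_V=\bigl(\{L\}\cup\{\pi P\mid P\in\mathcal F_2\}\bigr)^\cap .$$

These are bqo families by Lemma 1.

Let $U$ contain $A$ and a translate of $V$. This translate is a finite union of cosets of $L$, so $L$ orders $U$. Put $W=\Gamma(U,L)$. In view of Lemma 4, we may assume that

$$\text{every member of }\mathcal N_V\text{ that orders }U\text{ spans }V.\tag{2}$$

**Step 2: finitely many pieces.** By the tameness of $\mathbf B$ and (U4), we can write

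$$B\cap(W\times\mathbb Z)=E_1\cup\dots\cup E_n .$$

Here each piece $E_\ell$ comes with a monoid $P_\ell\in\mathcal M_{\widehat V}$ and a coset $\Gamma_\ell\supseteq E_\ell$ of $\langle P_\ell\rangle$. The order $\le_{P_\ell}$ is a wqo on $E_\ell$, and $\mathbf B$ covers $(\Gamma_\ell,P_\ell)$.

Discard the pieces with $\pi E_\ell\notin U$, and remove their projections from $A\cap W$. This leaves a set $C\in U$ such that the remaining pieces cover $C\times\mathbb Z$. For each remaining piece, $\pi P_\ell$ orders $U$. So $P_\ell$ is wide or thin, by (2).

A piece with a thin monoid meets each line $\{x\}\times\mathbb Z$ at most once. Hence, for $x\in C$, all but at most $n$ points of this line lie in pieces with wide monoids.

**Step 3: chains of pieces.** Fix a residue $\varrho$ modulo $M$ and a point $x\in C$. Color each integer $z\equiv\varrho$ with an index $\ell$ such that $(x,z)\in E_\ell$ and $P_\ell$ is wide, whenever there is one. Consecutive colored integers are at distance at most $(n+1)M$.

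Some color occurs arbitrarily far to the left, and some color occurs arbitrarily far to the right. Read the colors from an occurrence of the first to a later occurrence of the second, and cut out the segments between repeated colors. We obtain colors $\ell_0,\dots,\ell_r$ with $1\le r\le n$, and integers $z_i$ and $\delta_i$ for $1\le i\le r$, such that

$$(x,z_i)\in E_{\ell_{i-1}},\qquad (x,z_i+\delta_i)\in E_{\ell_i},\qquad z_i\equiv z_i+\delta_i\equiv\varrho,\qquad 0\le\delta_i\le(n+1)M .$$

If the two extreme colors coincide, we take $r=1$, $\ell_1=\ell_0$ and $\delta_1=0$.

There are finitely many choices of $r$, the $\ell_i$ and the $\delta_i$. Shrink $C$ within $U$ so that, for each $\varrho$, they do not depend on $x$. Only $z_i=z_i(x)$ then varies. By (1),

$$W\times(\varrho+M\mathbb Z)\subseteq\Gamma_{\ell_i}\qquad(0\le i\le r).\tag{3}$$

The piece $E_{\ell_0}$ contains points $(x,z)$ with $x$ fixed and $z\to-\infty$. Since $\le_{P_{\ell_0}}$ is a wqo on it, and symmetrically for $\ell_r$, we have

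$$(0,-g)\in P_{\ell_0}\quad\text{and}\quad(0,g')\in P_{\ell_r}\quad\text{for some }g,g'>0.\tag{4}$$

**Step 4: the meeting points.** Call a pair $\alpha=(\varrho,i)$ with $1\le i\le r$ a *junction*. There are finitely many junctions. Let $U_\alpha$ be the image of $U$ under the map $x\mapsto(x,z_i(x))$, so that $\pi U_\alpha=U$.

The ultrafilter $U_\alpha$ contains both $E_{\ell_{i-1}}$ and $E_{\ell_i}-(0,\delta_i)$. Hence it is ordered by

$$K_\alpha=P_{\ell_{i-1}}\cap P_{\ell_i}\in\mathcal F_1 .$$

By (2), $K_\alpha$ is wide or thin, and we call the junction wide or thin accordingly. If it is wide, put $N_\alpha=K_\alpha$.

Suppose it is thin, with span $H$. For every $t\in\mathbb Z$, the ultrafilter $U_\alpha+(0,t)$ contains $A\times\mathbb Z\subseteq B$ and a translate of $H$. Tameness gives a monoid $P_{\alpha,t}\in\mathcal M_H$ that orders it, such that $\mathbf B$ covers $(\Gamma(U_\alpha+(0,t),P_{\alpha,t}),P_{\alpha,t})$. Put

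$$N_\alpha=K_\alpha\cap\bigcap_{t\in\mathbb Z}P_{\alpha,t}\in\mathcal F_2 .$$

Each $P_{\alpha,t}$ orders $U_\alpha$ by (U3). By Lemma 1(1), the displayed intersection equals that of finitely many of its terms. So $N_\alpha$ orders $U_\alpha$. By (2), $N_\alpha$ spans $H$, and therefore so does every $P_{\alpha,t}$.

In both cases, write $\Gamma_\alpha=\Gamma(U_\alpha,N_\alpha)$. For a thin junction, Lemma 3 now gives:

$$\mathbf B\text{ covers }(\Gamma_\alpha+(0,t),\ N_\alpha)\text{ for every }t\in\mathbb Z.\tag{5}$$

Define

$$N=L\cap\bigcap_\alpha\pi N_\alpha\in\mathcal N_V .$$

This monoid orders $U$, so it spans $V$. Its coset $\Gamma=\Gamma(U,N)$ lies in $W$ and in every $\pi\Gamma_\alpha$. It remains to show that $\mathbf A$ covers $(\Gamma,N)$.

**Step 5: lifting deep sequences.** Let $(y_k)$ be an $N$-deep sequence in $\Gamma$. We claim that, for each junction $\alpha$ and all large $k$, there are rationals $\gamma_\alpha(k)$ such that the sequence $(y_k,\gamma_\alpha(k))$ is $N_\alpha$-deep. We also claim that this sequence lies in $\Gamma_\alpha$ if $\alpha$ is thin.

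Choose a finite $G\subseteq N_\alpha$ that spans $\operatorname{span}N_\alpha$ and whose projection contains a witness for $(y_k)$. Within $V$, the set $\operatorname{cone}\pi G$ is defined by finitely many nonzero linear forms. All of them tend to $+\infty$ along $(y_k)$. So there are $c_k\to+\infty$ such that, for large $k$,

$$y_k-y_0\in\pi\bigl(c_k\textstyle\sum G+\operatorname{cone}G\bigr).$$

Take $e\in\Gamma_\alpha$ with $\pi e=y_0$, and lift $y_k$ to a point of $e+c_k\sum G+\operatorname{cone}G$. The lifted sequence is $N_\alpha$-deep with witness $G$. If $\alpha$ is thin, then $\pi$ is injective on $e+\operatorname{span}N_\alpha$. Since $y_k\in\pi\Gamma_\alpha$, the lift then belongs to $\Gamma_\alpha$. This proves both claims.

**Step 6: no gap opens.** Suppose that $y_k\notin A_k$ for infinitely many $k$. For these $k$, choose $\zeta_k$ with $(y_k,\zeta_k)\notin B_k$. Pass to a subsequence on which $\zeta_k$ has a constant residue $\varrho$ modulo $M$, and write $\gamma_i$ for $\gamma_{(\varrho,i)}$. Pass to a further subsequence on which each difference $\zeta_k-\gamma_i(k)$ is bounded, tends to $+\infty$, or tends to $-\infty$.

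In each of the following cases, Lemma 3 gives $(y_k,\zeta_k)\in B_k$ for infinitely many of these $k$, which is a contradiction.

*Case 1: the difference is bounded at a thin junction $\alpha$.* The difference is an integer, so we may assume that it is a constant $t$. Then $(y_k,\zeta_k)$ is an $N_\alpha$-deep sequence in $\Gamma_\alpha+(0,t)$, and (5) applies.

*Case 2: the difference is bounded at a wide junction $\alpha=(\varrho,i)$.* Then $(y_k,\zeta_k)$ is $N_\alpha$-deep, hence $P_{\ell_i}$-deep. It lies in $\Gamma_{\ell_i}$ by (3), and $\mathbf B$ covers $(\Gamma_{\ell_i},P_{\ell_i})$.

*Case 3: no difference is bounded.* Let $i$ be the largest index with $\zeta_k-\gamma_i(k)\to+\infty$, or $i=0$ if there is none. If $i<r$, then $\zeta_k-\gamma_{i+1}(k)\to-\infty$. The sequence $(y_k,\zeta_k)$ lies in $\Gamma_{\ell_i}$ by (3), so it suffices to show that it is $P_{\ell_i}$-deep.

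Consider the junctions $(\varrho,i)$, if $i\ge1$, and $(\varrho,i+1)$, if $i<r$. At least one of them exists, and their monoids $N_\alpha$ lie in $P_{\ell_i}$. Let $G\subseteq P_{\ell_i}$ consist of the witnesses for their lifted sequences. Using (4), add $(0,-g)$ to $G$ if $i=0$, and add $(0,g')$ if $i=r$.

Let $\psi$ be a linear form that is nonnegative on $G$ and not identically zero on $\widehat V$. Along each of these lifted sequences, $\psi$ either tends to $+\infty$ or, if it vanishes on $N_\alpha$, is constant. Put $c=\psi(0,1)$. For each of the junctions $(\varrho,j)$ under consideration,

$$\psi(y_k,\zeta_k)=\psi(y_k,\gamma_j(k))+c\,(\zeta_k-\gamma_j(k)).$$

- If $c>0$, then $i\ge1$ by the choice of $G$. For $j=i$, the second term tends to $+\infty$.
- If $c<0$, then $i<r$. For $j=i+1$, the second term tends to $+\infty$.
- If $c=0$, then $\psi$ does not vanish on $N_\alpha$, because $\pi N_\alpha$ spans $V$. So the first term tends to $+\infty$.

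Thus $\psi(y_k,\zeta_k)\to+\infty$, and the sequence is $P_{\ell_i}$-deep.

We conclude that $y_k\in A_k$ for all large $k$. By Lemma 3, $\mathbf A$ covers $(\Gamma,N)$. ∎

### 5.4 Proof of Theorem 1

The "if" direction follows from positivity. For the converse, we show that the approximation of $[\![\Phi]\!]$ by the sets $[\![\Phi]\!]_k$ is tame, for every positive formula $\Phi(x_1,\dots,x_d)$.

Suppose that $\Phi$ is an atom or a Presburger formula. Add a fresh nonterminal $Y$ with domain $\mathbb Z^d$ and the single clause $Y(x_1,\dots,x_d)\leftarrow\Phi$. The program remains monotone, and $[\![Y]\!]=[\![\Phi]\!]$. All loops at $Y$ are trivial, so each $[\![Y]\!]_k$ is contained in some $[\![\Phi]\!]_{k'}$. Tameness therefore follows from Proposition 2. The induction steps are Proposition 3 and Theorem 2.

Finally, let $\Phi$ be a true sentence. Then $[\![\Phi]\!]$ is the one-point set $\mathbb Z^0$. Apply Definition 3 to the unique ultrafilter on this set, with $F=\emptyset$. It shows that some $[\![\Phi]\!]_k$ is nonempty. ∎

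## 6 Consequences and Limits

We first return to the computation of summaries. *Accelerated iteration* computes the sets $[\![X]\!]_k$ for $k=0,1,\dots$, and stops when they are closed under all productions. This test is a Presburger sentence. Unlike the procedure of [10], accelerated iteration does not try to finish one index before starting the next.

**Corollary 1.** *Let $X$ be a nonterminal of a monotone program.*

1. *Every Presburger definable subset of $[\![X]\!]$ is contained in some $[\![X]\!]_k$.*
2. *The summary $[\![X]\!]$ is Presburger definable if and only if it equals some $[\![X]\!]_k$. In that case, it is obtained from runs of bounded index whose words lie in a bounded language.*
3. *Accelerated iteration terminates if and only if the summaries of all nonterminals are Presburger definable. It then returns these summaries.*

*Proof.* For (1), apply Theorem 1 to $\forall\mathbf x.\ \neg\psi(\mathbf x)\vee X(\mathbf x)$, where $\psi$ defines the subset. Part (2) follows from (1) and Lemma 2. For (3), note that the summaries are the least sets closed under the productions. So an underapproximation is closed exactly when it equals the summaries. ∎

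**Corollary 2.** *The true positive sentences about monotone programs are recursively enumerable. Each such sentence in prenex form has computable, Presburger definable Skolem functions. In particular, its existential witnesses can be bounded linearly in the preceding universal variables.*

*Proof.* Search for a $k$ at which the sentence holds for the flat underapproximations. Each test is decidable by Lemma 2. In the resulting true Presburger sentence, choose each witness to have least absolute value, preferring the positive one in a tie. These functions are Presburger definable, hence piecewise affine. By positivity, they are also Skolem functions for the original sentence. ∎

**Corollary 3.** *Over a monotone program, a positive formula with one free variable defines a Presburger set.*

*Proof.* Let $A\subseteq\mathbb Z$ be the set it defines. By tameness and (U4), $A$ is a finite union of sets $E$, each with a covered pair $(\Gamma,N)$ such that $E\subseteq\Gamma$ and $\le_N$ is a wqo on $E$. We show that each $E$ lies in a Presburger subset of $A$.

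If $N=\{0\}$, then $E$ has at most one point. If $N$ has elements of both signs, then every sequence is $N$-deep, so $\Gamma\subseteq A$. Otherwise we may assume $\{0\}\ne N\subseteq\mathbb N$, by symmetry. Then $E$ is bounded below, and by Lemma 3 the set $A$ contains all large elements of $\Gamma$. ∎

The next corollary uses two external results. Reachability is decidable for pushdown VAS [13]. For branching VAS, every Presburger superset of the reachability set contains a Presburger inductive invariant, so reachability is decidable there too [5, Theorem 3.3].

**Corollary 4.** *Let $[\![X]\!]$ be a summary of a pushdown VAS or of a branching VAS. Given a Presburger set $R$, it is decidable whether $R\subseteq[\![X]\!]$ and whether $R=[\![X]\!]$. If $[\![X]\!]$ is Presburger definable, a formula for it can be computed.*

*Proof.* To decide $R\subseteq[\![X]\!]$, run two searches in parallel. One looks for a $k$ with $R\subseteq[\![X]\!]_k$. The other uses a reachability algorithm to look for a point of $R\setminus[\![X]\!]$. By Corollary 1, one of them succeeds.

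The converse inclusion is decidable as well. For branching VAS, enumerate runs and invariants in parallel. For pushdown VAS, add $d$ counters and generate an arbitrary pair $(x,x')$ in the semilinear set $\mathbb N^{2d}\setminus R$. Run the system from $x$, and then decrement its result and $x'$ in lockstep. The zero vector is reachable at the end exactly when $[\![X]\!]\not\subseteq R$.

To compute a formula, test $[\![X]\!]\subseteq[\![X]\!]_k$ for increasing $k$. ∎

For branching VAS, the last assertion was already proved in [4]. The following examples mark the limits of Theorem 1.

**Example 3** (monotonicity cannot be dropped). Consider the clauses $T(x)\leftarrow x=0$ and $T(x)\leftarrow T(x-1),T(x-1)$, with domain $\mathbb N$. The summary is $\mathbb N$, but the only run with value $x$ has index $x+1$. So the true sentence $\forall x.\ x<0\vee T(x)$ fails at every finite index. ■

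**Example 4** (positivity cannot be dropped). A first-order sentence can state that $\mathit{Exp}$ is closed under its two clauses. It holds for the summary. It holds for no flat underapproximation, because the summary is not Presburger definable. ■

**Example 5** (the index has no primitive recursive bound). There are VAS with finite reachability sets in which the largest value $c$ of a given counter is not primitive recursively bounded in the size of the system [20]. Pass that counter to $\mathit{Exp}$ and return the result. This program is monotone, and its summary is finite. The result $2^c$ requires index at least $c+1$. In contrast, a linear index suffices for the bounded programs of [10]. ■

## 7 Conclusions

For monotone recursive programs, bounding the index and accelerating finitely many loops suffices to establish any true positive first-order property of the summaries. In particular, it recovers every summary that Presburger arithmetic can express. The argument uses programs only through Lemmas 5 and 6, so it applies to any model whose runs satisfy those two lemmas.

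The theorem certifies true sentences; it does not give a procedure for refuting false ones. It also does not explain why the method succeeds on the McCarthy functions studied in [10], which are not monotone.
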